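# Approximation and complexity analysis of non-convex M-quantiles in general Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial M-quantiles are built from a convex loss function, but for the Huber loss and many others they minimize a non-convex objective. Konen and Paindaveine (2025) left open whether they can be computed with global guarantees in infinite dimension. We answer this question for samples. We first show that, for every convex loss and every order $\alpha\in[0,1)$, the Hessian of the objective has at most two non-positive eigenvalues at its points of smoothness. We then give a deterministic algorithm that attains the global minimum up to the effect of moving each observation by $\varepsilon R$, where $R$ is the radius of a ball containing an M-quantile. Its number of operations is linear in the sample size $n$, polynomial in $1/\varepsilon$ and $1/(1-\alpha)$, and independent of the loss and of the dimension. For a fixed order and a fixed loss satisfying a sectorial analyticity condition, such as a power loss or the pseudo-Huber loss, relative error $\varepsilon$ in the objective needs only $n^2\,\mathrm{polylog}(n/\varepsilon)$ operations. For the Huber loss in unbounded dimension, high-precision minimization is NP-hard at every rational order $\alpha\in(0,1)$. It is even NP-hard to locate a Huber M-quantile to within a small fixed distance.

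**Keywords and phrases:** Computational complexity, functional data, global optimization, Huber loss, M-quantiles, multivariate quantiles.

## 1. Introduction

Let $x_1,\dots,x_n$ be observations in a real Hilbert space $H$. By a *loss function* we mean a convex map $\rho:[0,\infty)\to[0,\infty)$ that vanishes at zero and nowhere else. For $\alpha\in[0,1)$ and a unit vector $u\in H$, an M-quantile of order $\alpha$ in direction $u$ is a minimizer of

$$
M(\mu)=\frac1n\sum_{i=1}^n h(x_i-\mu),\qquad h(z)=\rho(\|z\|)\Big(1+\alpha\frac{\langle u,z\rangle}{\|z\|}\Big),\quad h(0)=0. \tag{1.1}
$$

The concept goes back to [1]. It includes the spatial quantiles of [3], for $\rho(t)=t$, and the geometric expectiles of [5], for $\rho(t)=t^2$. Konen and Paindaveine studied general losses in $\mathbb R^d$ in [7]. In [8], they proved existence in every Hilbert space and showed that the asymptotic breakdown point is $(1-\alpha)/2$ if $a_\rho:=\lim_{t\to\infty}\rho(t)/t$ is finite, and zero otherwise.

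These results concern *global* minimizers of (1.1), and it is not clear that such minimizers can be found. In dimension at least two, $M$ is convex for all samples, orders and directions exactly when $t^2/\rho(t)$ is concave ([7], Theorem 3.1). This excludes the power losses $t^p$ with $p>2$ and the pseudo-Huber loss $\sqrt{1+t^2}-1$. For the Huber loss

$$
\rho(t)=\tfrac12t^2\,\mathbb I[t<1]+\big(t-\tfrac12\big)\mathbb I[t\ge1], \tag{1.2}
$$

which is the standard compromise between robustness and efficiency, convexity fails at every positive order. The construction of a general algorithmic theory with guarantees is stated as an open problem at the end of Section 2 of [8].

The present work solves this problem for samples, and shows a limit to what any solution can achieve.

(a) *Every loss admits a dimension-free approximation scheme.* Given a ball of radius $R$ that contains an M-quantile, the minimum of $M$ can be attained up to the effect of moving each observation by $\varepsilon R$. This takes $Cn\{\varepsilon(1-\alpha)\}^{-C}$ operations, where $C$ is an absolute constant (Theorem 3.1). No smoothness or growth condition is imposed on $\rho$.

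(b) *Smoothness improves the rate.* Fix $\rho$ and $\alpha$. Under a regularity condition that the Huber loss satisfies, relative error $\varepsilon$ in $M$ costs $O(n^2\varepsilon^{-1}\log^2(2n/\varepsilon))$ operations. Under an analyticity condition that covers all power losses and the pseudo-Huber loss, it costs $O(n^2\log^C(2n/\varepsilon))$ operations (Theorem 4.1).

(c) *Huber M-quantiles are NP-hard to compute.* For every rational $\alpha\in(0,1)$, there is $\tau>0$ such that, when the dimension is part of the input, finding a point within distance $\tau$ of a Huber M-quantile is NP-hard. So is minimizing $M$ to a prescribed number of digits (Theorem 5.1).

The reason behind (a) and (b) is that $M$ is only mildly non-convex: at any point, it can fail to be convex in at most two directions (Theorem 2.1).

For the spatial median, which is a convex problem, high precision is available in nearly linear time [4]. To our knowledge, no polynomial global guarantee was known for non-convex M-quantiles in unbounded dimension. General methods for non-convex functions of the distances to a sample use lists of candidate centers [14] or random projections [9, 11], and the exponent of $n$ in their cost grows as $\varepsilon\to0$. The closest analogue of our results is in quadratic programming over a polytope. There, a fixed number of negative eigenvalues allows an approximation scheme [16], whereas a single one makes exact minimization NP-hard [12]. Neither result applies to (1.1): the directions of negative curvature change with $\mu$, and there are no constraints in which to encode a hard instance. We do not consider the alternative multivariate M-quantiles of [2], which are defined by estimating equations.

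In (a) and (b), an *operation* is one of the following: an arithmetic operation, comparison or square root of real numbers; an evaluation of $\rho$ or of its right derivative; a sum, scalar multiple or inner product in $H$; or the diagonalization of a symmetric matrix of bounded size. Rounding errors are not tracked. The reduction in (c) runs in polynomial time on a Turing machine.

The paper is organized as follows. Section 2 quantifies the non-convexity of $M$. Sections 3 and 4 prove the upper bounds (a) and (b), and Section 5 proves the lower bound (c). Section 6 contains final comments, and an appendix collects three auxiliary results.

## 2. Non-convexity of the objective function

Let $v=\alpha u$, let $\psi$ be the right derivative of $\rho$, and put $\varphi(t)=\rho(t)/t$ and $\chi=\psi-\varphi$. By convexity, $\varphi$ is non-decreasing and $0\le\chi\le\psi$. Since $h(z)=\varphi(\|z\|)(\|z\|+\langle v,z\rangle)$, projecting $\mu$ onto the span of $u,x_1,\dots,x_n$ decreases $M$. Hence M-quantiles exist and lie in this span. We may therefore take $H$ finite-dimensional in the proofs, as long as no constant depends on its dimension. We write $B(c,R)$ for the closed ball with center $c$ and radius $R$.

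For $z\ne0$, write $r=\|z\|$, $e=z/r$ and $s=\langle v,e\rangle$. Unless otherwise indicated, $\psi,\varphi,\chi$ are evaluated at $r$. Define

$$
a(z)=\frac{\psi+s\chi}{r},\qquad g(z)=a(z)z+\varphi v. \tag{2.1}
$$

Then $(1-\alpha)\psi/r\le a(z)\le2\psi/r$ and $\|g(z)\|\le2\psi$. Moreover $g(z)=\nabla h(z)$ if $\rho$ is differentiable at $r$. Integrating along segments gives

$$
|h(z)-h(z')|\le2\psi\big(\max(\|z\|,\|z'\|)\big)\|z-z'\|. \tag{2.2}
$$

If $\rho$ is of class $C^2$ near $r$, a second differentiation gives

$$
\nabla^2h(z)[w,w]=L_z(w)+(1+s)\psi'\langle e,w\rangle^2+\frac{2\chi}{r}\langle e,w\rangle\langle v,w\rangle, \tag{2.3}
$$

where

$$
L_z(w):=a(z)\|w\|^2-\frac{\psi+3s\chi}{r}\langle e,w\rangle^2 .
$$

In particular, $\nabla^2h(z)[w,w]\ge L_z(w)$ for $w\perp u$.

**Theorem 2.1.** *Let $\rho$ be a loss function and let $\mu\notin\{x_1,\dots,x_n\}$. Put $A(\mu)=n^{-1}\sum_i a(x_i-\mu)>0$. In $O(n)$ operations, one can compute a subspace $V_\mu\ni u$ of dimension at most two such that*

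$$
\frac1n\sum_{i=1}^nL_{x_i-\mu}(w)\ge\frac{A(\mu)}3\|w\|^2\qquad\text{for all }w\perp V_\mu .
$$

*Consequently, if $\rho$ is of class $C^2$ near each $\|x_i-\mu\|$, then $\nabla^2M(\mu)$ has at most two non-positive eigenvalues.*

*Proof.* Let $\tilde e$ be the projection of $e$ onto $u^\perp$, so that $\|\tilde e\|^2\le1-s^2$. Put $\xi(z)=\{(\psi+3s\chi)_+/r\}^{1/2}\tilde e$. For $w\perp u$, we have $L_z(w)\ge a(z)\|w\|^2-\langle\xi(z),w\rangle^2$. If $s\le0$, then $\|\xi(z)\|^2\le a(z)$. If $s>0$, then $\chi\le\psi$ yields

$$
\frac{\|\xi(z)\|^2}{a(z)}\le\frac{1+3s}{1+s}(1-s^2)=(1+3s)(1-s)\le\frac43 .
$$

Apply Lemma A.1 with $k=2$ to the vectors $\xi(x_i-\mu)$. It gives a subspace of dimension at most one on whose orthogonal complement $n^{-1}\sum_i\langle\xi(x_i-\mu),w\rangle^2\le\frac23A(\mu)\|w\|^2$. Let $V_\mu$ be spanned by this subspace and $u$. □

The number two cannot be reduced. Take $H=\mathbb R^3$, $u=(0,0,1)$ and $\rho(t)=\beta t+(t-1)_+$. As $\beta\downarrow0$, $r\downarrow1$ and $\alpha\uparrow1$, the form (2.3) tends to

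$$
(1+s)\|w\|^2-(1+3s)\langle e,w\rangle^2+2\langle e,w\rangle\langle u,w\rangle .
$$

Sum this over $e=(\pm\sqrt8,0,1)/3$ and over $\lceil4/\theta\rceil$ copies of $e=(0,\sin\theta,-\cos\theta)$. On the plane $w=(p,q,q)$, the sum tends to $-\frac89p^2-\frac{16}9q^2$ as $\theta\downarrow0$.

For a general loss, the weights $a(x_i-\mu)$ can change abruptly with $\mu$, so that second derivatives are of little use. We need a global inequality instead. For $\delta\ge0$, let

$$
h^\delta(z)=\sup_{\|y\|\le\delta}h(z+y),\qquad M^\delta(\mu)=\frac1n\sum_{i=1}^nh^\delta(x_i-\mu).
$$

Thus $M^\delta(\mu)$ is the largest value that the objective can take at $\mu$ when each observation is moved by at most $\delta$.

**Lemma 2.1.** *Let $z\neq0$, $w\perp u$ and $\delta\ge0$. With $\omega(z):=\psi+\min(s,0)\chi>0$, we have*

$$
h^\delta(z+w)\ge h(z)+\langle g(z),w\rangle+(1-\alpha)\delta\psi+\omega(z)\,\frac{\|w\|^2-66\langle e,w\rangle^2}{4(r+\|w\|)} .
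$$

*Proof.* Define $r',e',s'$ from $z+w$ as $r,e,s$ were defined from $z$, with $e'=e$ if $z+w=0$. Since $w\perp u$, we have $r's'=rs$. Convexity of $\rho$ gives

$$
h^\delta(z+w)\ge\rho(r'+\delta)(1+s')\ge\{\varphi r'+\chi(r'-r)\}(1+s')+(1-\alpha)\delta\psi .
$$

Put $b=\langle e,w\rangle$ and $p=r'-r-b\ge0$. Subtracting $h(z)+\langle g(z),w\rangle+(1-\alpha)\delta\psi$ from the right-hand side leaves

$$
J=(\psi+s\chi)p+\chi(r'-r)(s'-s)=(\psi+s'\chi)p+\chi b(s'-s).
$$

If $s\le0$, then $r's'=rs$ implies $(r'-r)(s'-s)\ge0$, and we use the first expression. If $s>0$, then $s'>0$, and we use the second. In both cases,

$$
J\ge\omega(z)\big(p-|b|\,\|e'-e\|\big).
$$

Since $p(r'+r+b)=\|w\|^2-b^2$, we have $p\ge(\|w\|^2-b^2)/\{2(r+\|w\|)\}$. Also,

$$
\|e'-e\|\le2\min(1,\|w\|/r)\le4\|w\|/(r+\|w\|).
$$

The result follows from $4|b|\|w\|\le\|w\|^2/4+16b^2$. □

## 3. Upper bound for arbitrary loss functions

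Our first main result is the following.

**Theorem 3.1.** *There exist an absolute constant $C$ and a deterministic algorithm with the following property. Let $\rho$ be a loss function, and fix $\alpha\in[0,1)$, a unit vector $u$, a sample $x_1,\dots,x_n\in H$, a ball $B(c_0,R)$ and $\varepsilon\in(0,1)$. In at most $Cn\{\varepsilon(1-\alpha)\}^{-C}$ operations, the algorithm returns a point $\hat\mu$ such that*

$$
M(\hat\mu)\le\inf_{\mu\in B(c_0,R)}M^{\varepsilon R}(\mu).
$$

If the ball contains an M-quantile $\mu^*$, then (2.2) gives

$$
M(\hat\mu)\le\min_HM+\frac{2\varepsilon R}{n}\sum_{i=1}^n\psi(\|x_i-\mu^*\|+\varepsilon R).
$$

Such a ball is always available. Put $R_0=\max_i\|x_i-x_1\|$ and $\Delta(\mu)=\min_i\|x_i-\mu\|$. Then $(1-\alpha)\rho(\Delta(\mu^*))\le M(x_1)\le2\rho(R_0)$, so that convexity of $\rho$ yields

$$
\Delta(\mu^*)\le2R_0/(1-\alpha). \tag{3.1}
$$

One may thus take $c_0=x_1$ and $R=3R_0/(1-\alpha)$.

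When $a_\rho<\infty$, the error is at most $2a_\rho\varepsilon R$. In that case, Theorem 6.1 of [8] shows that one and the same ball contains all M-quantiles under any replacement of fewer than $n(1-\alpha)/2$ observations. With such a ball as input, neither the cost nor the error bound depends on where the outliers lie.

The algorithm explores a tree of shrinking balls in hyperplanes orthogonal to $u$. Write $B_\perp(c,\sigma)=B(c,\sigma)\cap(c+u^\perp)$. The key point is that the degree of the tree is an absolute constant.

**Lemma 3.1.** *There is an absolute constant $\lambda\in(1/2,1)$ such that the following holds. Given $c\in H$ and $\sigma\ge\delta>0$, let $T=\lceil\sigma^2/\{(1-\alpha)\delta\}^2\rceil$. In $O(nT)$ operations, one can compute points $\mu_1,\dots,\mu_T$ and $O(1)$ balls $B_\perp(c',\lambda\sigma)$ such that every $\nu\in B_\perp(c,\sigma)$ either lies in one of these balls or satisfies $\min_tM(\mu_t)\le M^\delta(\nu)$. The implied constants are absolute.*

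*Proof.* Let $\kappa=10^4$, $\theta=1/400$ and $\lambda=(1-3\theta^2/4)^{1/2}$.

We first describe the construction. Start from $\mu_1=c$. Given $\mu_t$, let $z_{ti}=x_i-\mu_t$; sums over $i$ below are restricted to $z_{ti}\ne0$. If there is no such $i$, then $M(\mu_t)=0$ and there is nothing to prove. Let $G_t$ be the projection onto $u^\perp$ of $\sum_ig(z_{ti})/\Psi_t$, where $\Psi_t=\sum_i\psi(\|z_{ti}\|)$. Then $\|G_t\|\le2$. Let $\mu_{t+1}$ be the projection of $\mu_t+\gamma G_t$ onto the small ball $B_\perp(c,\theta\sigma)$, with $\gamma=\theta\sigma/(2\sqrt T)$.

Let $e_{ti}$ be the projection of $z_{ti}/\|z_{ti}\|$ onto $u^\perp$, and put

$$
\pi_{ti}=\frac{\omega(z_{ti})}{128\,\Psi_t(\|z_{ti}\|+\sigma)},\qquad \Pi=\sum_{t,i}\pi_{ti}.
$$

Apply Lemma A.1 with $k=4\kappa$ to the vectors $\sqrt{\pi_{ti}}\,e_{ti}$, and add $\sum_tG_t$ to the resulting subspace. We obtain $V\subset u^\perp$, of dimension at most $4\kappa$, such that

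$$
\sum_tG_t\in V,\qquad\sum_{t,i}\pi_{ti}\langle e_{ti},w\rangle^2\le\frac{\Pi\|w\|^2}{4\kappa}\quad\text{for }w\perp V. \tag{3.2}
$$

The centers $c'$ are $c$ itself and the points of a $(\theta\sigma/2)$-net of $B(c,\sigma)\cap(c+V)$.

We now check the claimed property. Let $\nu\in B_\perp(c,\sigma)$ satisfy $M(\mu_t)>M^\delta(\nu)$ for all $t$. We may assume that $\|\nu-c\|>\sigma/2$, so that $\sigma/4\le\|\nu-\mu_t\|\le2\sigma$. Apply Lemma 2.1 with $z=z_{ti}$ and $w=\mu_t-\nu$, sum over $i$, and divide by $\Psi_t$. The omitted indices do no harm, because $h^\delta\ge0=h(0)$. Since $66\cdot128\le\kappa$, we get

$$
\langle G_t,\nu-\mu_t\rangle>(1-\alpha)\delta+\sum_i\pi_{ti}\big(\sigma^2-\kappa\langle e_{ti},\nu-\mu_t\rangle^2\big). \tag{3.3}
$$

Let $y$ be the projection of $\nu$ onto $c+V$, and suppose that $\|y-c\|\le\theta\sigma$. Then

$$
\|\mu_{t+1}-y\|^2\le\|\mu_t-y\|^2-2\gamma\langle G_t,y-\mu_t\rangle+4\gamma^2 .
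$$

Summing over $t$, as in the regret bound of [17], gives

$$
\sum_t\langle G_t,y-\mu_t\rangle\le2\theta\sigma\sqrt T\le T(1-\alpha)\delta .
$$

Subtract this from the sum of (3.3) over $t$. Using (3.2) and $\langle e_{ti},\nu-\mu_t\rangle^2\le2\langle e_{ti},\nu-y\rangle^2+8\theta^2\sigma^2$, we obtain

$$
0=\Big\langle\sum_tG_t,\nu-y\Big\rangle>\Pi\sigma^2\Big(1-\frac12-8\kappa\theta^2\Big)=0,
$$

a contradiction. Hence $\|y-c\|>\theta\sigma$, and $\|\nu-y\|^2\le(1-\theta^2)\sigma^2$. The point $c'$ of the net that is closest to $y$ then satisfies $\|\nu-c'\|\le\lambda\sigma$. □

*Proof of Theorem 3.1.* Let $\delta=\varepsilon R/2$. Start from the balls $B_\perp(c_0+j\delta u,R)$, for integers $|j|\le R/\delta+1$, and apply Lemma 3.1 recursively until the radius is below $\delta$. There are $O(1/\varepsilon)$ trees, of bounded degree and depth $O(\log(2/\varepsilon))$, which gives the announced cost. Return the best point among all centers and all points $\mu_t$.

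Fix $\mu\in B(c_0,R)$. One of the initial balls contains a point $\nu$ with $\|\nu-\mu\|\le\delta$. By Lemma 3.1, either some $\mu_t$ satisfies $M(\mu_t)\le M^\delta(\nu)$, or $\nu$ is within distance $\delta$ of the center $c$ of a leaf. In the latter case $M(c)\le M^\delta(\nu)$. Thus $M(\hat\mu)\le M^\delta(\nu)\le M^{2\delta}(\mu)$. □

## 4. Upper bounds for regular and analytic loss functions

The exponent that the proof of Theorem 3.1 provides is very large. For the usual losses, the dependence on $\varepsilon$ can be made much better.

**Definition 4.1.** *Let $K\ge2$. A loss function is* regular *if $\psi$ is continuous on $(0,\infty)$, is of class $C^1$ outside a set without accumulation points, and satisfies $t\psi'(t)\le K\psi(t)$ outside this set. It is* analytic *if $\psi$ extends holomorphically to the sector $\bigcup_{t>0}\{\zeta\in\mathbb C:|\zeta-t|<t/K\}$, with $|\psi(\zeta)|\le K\psi(t)$ whenever $|\zeta-t|<t/K$.*

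By Cauchy's estimate, an analytic loss is regular, with constant $K^2$. The losses $t^p$ for $p\ge1$, $\sqrt{1+t^2}-1$, $\log\cosh t$ and $t\log(1+t)$ are analytic. The Huber loss is regular but not analytic.

**Theorem 4.1.** *Fix a loss function $\rho$ and $\alpha\in[0,1)$. For any unit vector $u$, any sample in $H$ and any $\varepsilon\in(0,1)$, a deterministic algorithm returns a point $\hat\mu$ with $M(\hat\mu)\le(1+\varepsilon)\min_HM$ in*

*(i) $O\big(n^2\varepsilon^{-1}\log^2(2n/\varepsilon)\big)$ operations if $\rho$ is regular;*

*(ii) $O\big(n^2\log^C(2n/\varepsilon)\big)$ operations if $\rho$ is analytic.*

*The exponent $C$ is absolute. The implied constants depend only on $K$ and $\alpha$.*

In this section, $\lesssim$ and $\asymp$ hide constants that depend only on $K$ and $\alpha$. For a regular loss, $\psi(t)\le\psi(\lambda t)\le\lambda^K\psi(t)$ for $\lambda\ge1$, and $\rho(t)\asymp t\psi(t)$. It then follows from (2.1) and (2.3) that $\|\nabla^2h(z)\|\lesssim a(z)$ and that, for $\|z'-z\|\le\|z\|/2$ and $\|w\|=1$,

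$$
|a(z')-a(z)|+|L_{z'}(w)-L_z(w)|\lesssim a(z)\frac{\|z'-z\|}{\|z\|}. \tag{4.1}
$$

Along a segment that avoids the origin, $\nabla h$ is continuous and piecewise $C^1$. Bounds on $\nabla^2h$ can therefore be integrated as usual.

We first localize the M-quantiles at the scale of their distance to the sample. We exclude the trivial case $R_0=0$.

**Lemma 4.1.** *Let $\rho$ be regular, $\beta\in(0,1)$ and $0<\sigma_0\le R_0$. One can compute a list of $O(n\log(2R_0/\sigma_0))$ points, in $O(n^2\log(2R_0/\sigma_0))$ operations, such that every M-quantile $\mu^*$ with $\Delta(\mu^*)\ge\sigma_0$ satisfies $\|\mu^*-c\|\le\beta\Delta(c)$ for some $c$ in the list. The implied constants may also depend on $\beta$.*

*Proof.* We try every index $i$ and every scale $\sigma=2^m\sigma_0\le2R_0/(1-\alpha)$, $m\ge0$. By (3.1), one of these choices satisfies

$$
\sigma\le\Delta(\mu^*)=\|\mu^*-x_i\|\le2\sigma .
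$$

For this choice, put $y_j=x_j-x_i$ and $z_j=x_j-\mu^*$. Then $\|z_j\|\asymp\|y_j\|+\sigma$, so that

$$
a(z_j)\asymp\bar a_j:=\frac{\psi(\|y_j\|+\sigma)}{\|y_j\|+\sigma}.
$$

Let $b_j=a(y_j)$ if $\|y_j\|\ge4\sigma$, and $b_j=0$ otherwise. In both cases $|a(z_j)-b_j|\,\|y_j\|\lesssim\sigma\bar a_j$; in the first, this follows from (4.1).

Since $\nabla M(\mu^*)=0$, (2.1) shows that $\sum_ja(z_j)z_j$ is a multiple of $u$. Hence, for a unit vector $w$ orthogonal to $u$ and to $\sum_jb_jy_j$,

$$
\langle\mu^*-x_i,w\rangle\sum_ja(z_j)=\sum_j(a(z_j)-b_j)\langle y_j,w\rangle .
$$

With $\pi_j=\bar a_j/\sum_l\bar a_l$, the Cauchy–Schwarz inequality gives

$$
\langle\mu^*-x_i,w\rangle^2\lesssim\sigma^2\sum_{j:\,y_j\ne0}\pi_j\big\langle y_j/\|y_j\|,w\big\rangle^2 .
$$

Neither $b_j$ nor $\pi_j$ involves $\mu^*$. Lemma A.1 thus provides a subspace $V$ of dimension at most $k+1$ such that $\operatorname{dist}(\mu^*,x_i+V)\lesssim\sigma/\sqrt k$. Choose $k$ so that this distance is at most $\beta\sigma/4$, and add to the list a $(\beta\sigma/4)$-net of $B(x_i,2\sigma)\cap(x_i+V)$. Some point $c$ of this net satisfies $\|\mu^*-c\|\le\beta\sigma/2$, and then $\Delta(c)\ge\sigma/2$. □

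Near each point of the list, Theorem 2.1 allows us to eliminate all variables but two, as in a Lyapunov–Schmidt reduction. In the analytic case we then approximate by a polynomial and use real algebraic decision procedures. This last device was used in [9] for kernel density estimates in fixed dimension.

*Proof of Theorem 4.1.* The algorithm returns the best of the observations and of the candidates described below. Let $\mu^*$ be an M-quantile. We have

$$
M(\mu^*)\ge(1-\alpha)\rho(R_0/2)/n\gtrsim R_0\psi(3R_0)/n .
$$

Let $\sigma_0$ be a small constant multiple of $\varepsilon R_0/n$. If $\Delta(\mu^*)<\sigma_0$, then (2.2) shows that the observation closest to $\mu^*$ has the required accuracy.

Otherwise, apply Lemma 4.1 with a small constant $\beta$, to be specified. We run a local procedure at each point of the list, and abandon it if it violates one of the bounds below. It suffices to analyze it at a point $c$ with $\|\mu^*-c\|\le\beta\Delta(c)$. Let $V=V_c$ be given by Theorem 2.1, and put

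$$
f(w)=\frac{M(c+\Delta(c)w)-M(c)}{A(c)\Delta(c)^2},\qquad\|w\|\le\frac12 .
$$

Since $A(c)\Delta(c)^2\lesssim n^{-1}\sum_i\rho(\|x_i-c\|)\lesssim M(\mu^*)$, it is enough to minimize $f$ to within a small constant multiple of $\varepsilon$. The point $\mu^*$ corresponds to $w^*=t^*+y^*$, with $t^*\in V$, $y^*\perp V$, $\|w^*\|\le\beta$ and $\nabla f(w^*)=0$. Moreover $\|\nabla^2f\|\le C_1$, for a constant $C_1\ge1$.

(i) By Theorem 2.1 and (4.1), we can choose $\beta$ so that $\nabla^2f(w)[y,y]\ge\|y\|^2/4$ for $\|w\|\le2\beta$ and $y\perp V$. Take a net of $B(0,\beta)\cap V$ whose mesh is a small multiple of $\sqrt\varepsilon$. It has $O(1/\varepsilon)$ points. For each point $t$ of the net, minimize $y\mapsto f(t+y)$ over $B(0,\beta)\cap V^\perp$ by projected gradient descent. This function is strongly convex with bounded condition number, so that $O(\log(2/\varepsilon))$ steps suffice, each of cost $O(n)$. Since $f(t+y^*)\le f(w^*)+C_1\|t-t^*\|^2/2$, one of the resulting points has the required accuracy.

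(ii) Extend the inner product bilinearly to the complexification of $H$. Let $z_i=x_i-c$. For complex $w$ of small enough norm, the principal square root $\zeta_i$ of $\langle z_i-\Delta(c)w,z_i-\Delta(c)w\rangle$ satisfies $|\zeta_i-\|z_i\||\le\|z_i\|/(2K)$. The quantities $|\psi(\zeta_i)|$, $|\zeta_i\psi'(\zeta_i)|$ and $|\varphi(\zeta_i)|$ are then $\lesssim\psi(\|z_i\|)$. Hence $f$ extends holomorphically to a complex ball of constant radius. By (2.3), the bound $\|\nabla^2f\|\le C_1$ holds on this ball, after increasing $C_1$. On a smaller ball, Cauchy's estimate gives $\|\nabla^2f(w)-\nabla^2f(0)\|\lesssim\|w\|$.

Let $P$ be the projection onto $V^\perp$. For $t$ and $y$ in the complexifications of $V$ and $V^\perp$, put

$$
F_t(y)=y-C_1^{-1}P\nabla f(t+y).
$$

At $t=y=0$, the derivative in $y$ is real and symmetric, and Theorem 2.1 shows that its norm is at most $1-1/(3C_1)$. There is thus a constant $\beta_1>0$ such that its norm is at most $1-1/(4C_1)$ for $\|t\|,\|y\|\le\beta_1$.

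Choose $\beta=\beta_1/(52C_1)$. For $\|t\|\le12\beta$, we have $\|F_t(0)\|\le\|t-w^*\|\le13\beta$. Therefore $F_t$ is a contraction of the ball $\|y\|\le\beta_1$ into itself. Its iterates from $0$ converge geometrically, uniformly in $t$, to a fixed point $y(t)$. This point is holomorphic in $t$ and real for real $t$. By uniqueness, $y(t^*)=y^*$.

We write the rest for $\dim V=2$, the case $\dim V=1$ being identical. In orthonormal coordinates on $V$, the function $m(t)=f(\beta t+y(\beta t))$ is holomorphic and $O(1)$ on the polydisc of radius $8$. Its minimum over $Q=[-1,1]^2$ is $f(w^*)$. Its Taylor polynomial of degree $N$ in each variable approximates it on $Q$ to within $O(8^{-N})$.

Evaluate $m$ on the equispaced $(N+1)\times(N+1)$ grid of $Q$ with error $O(8^{-N})$, and round the values to multiples of $8^{-N}$. This takes $O(N)$ iterations of $F_t$ per node. The $j$th Lagrange polynomial for $N+1$ equispaced nodes is bounded by $\binom Nj$ on their convex hull, so that interpolation on the grid has norm at most $4^N$. The interpolant $p$ therefore satisfies $\sup_Q|p-m|=O(2^{-N})$. Its coefficients are rational, with bit length polynomial in $N$.

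For a fixed number of polynomial inequalities in two real variables, solvability can be decided in time polynomial in the degree and in the bit length of the coefficients ([13], Theorem 1.1). Bisect first on the value of $p$, then on the two coordinates. In time $N^{O(1)}$, this finds a square of side $2^{-N}$ in $Q$ that meets $\{p\le\min_Qp+2^{-N}\}$. Since $m$ is $O(1)$-Lipschitz on $Q$, the center $t$ of this square satisfies $m(t)\le f(w^*)+O(2^{-N})$. Computing $y(\beta t)$ to the same precision gives the candidate. It remains to take $N\asymp\log(2/\varepsilon)$. □

## 5. Lower bound for the Huber loss function

Theorem 4.1 leaves an exponential gap between the Huber loss and its analytic substitutes. We now show that this gap comes from the problem and not from the method. By scaling, the tuning constant $1$ in (1.2) is no restriction.

**Theorem 5.1.** *Let $\rho$ be the Huber loss (1.2) and let $\alpha\in(0,1)$ be rational. There exists $\tau=\tau(\alpha)>0$ such that the following tasks are NP-hard. The input consists of $d$ and $x_1,\dots,x_n\in\mathbb Q^d$, and $u$ is the last canonical basis vector.*

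*(i) Find a point within distance $\tau$ of some M-quantile of order $\alpha$ in direction $u$.*

*(ii) Given also an integer $k$ in unary, find a point $\mu$ with $M(\mu)\le(1+2^{-k})\min M$.*

We reduce from PARTITION, which is NP-complete [6]: given positive integers $n_1,\dots,n_m$, decide whether $\sum_k\epsilon_kn_k=0$ for some signs $\epsilon_k$. The objective that we construct has three wells. The depth of the central well encodes the answer. The two outer wells are strongly convex, and their depth is tuned so that the answer decides where the global minimum lies.

In this section, constants depend on $\alpha$ only. We write $\mathrm{poly}$ for a polynomial in the size of the PARTITION instance. Points of $\mathbb R^d$, with $d=N+2$, are written $w=(t,y,\zeta)\in\mathbb R\times\mathbb R^N\times\mathbb R$, and $e_0$ is the first canonical basis vector. We use $b_-=\max(-b,0)$.

By (2.1) and (2.3), $\|\nabla h\|\le2$ and $\nabla h$ is Lipschitz with an absolute constant. Hence the remainder $D_x(w):=h(x+w)-h(x)-\langle\nabla h(x),w\rangle$ satisfies

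$$
|D_x(w)|\le C\vartheta(w),\qquad|D_{x'}(w)-D_x(w)|\le C\|x'-x\|\|w\|,\qquad\vartheta(w):=\frac{\|w\|^2}{1+\|w\|}. \tag{5.1}
$$

Write $h=h_0+\frac12(1-r)_+^2(1+s)$, where $h_0=(r-\frac12)(1+s)$. Define

$$
q_x(w)=\begin{cases}\frac12\nabla^2h(x)[w,w]&\text{if }\|x\|\notin\{0,1\},\\[2pt]\frac12\nabla^2h_0(x)[w,w]+\frac12\langle x,w\rangle_-^2&\text{if }\|x\|=1\text{ and }x\perp u,\end{cases}
$$

and $q_{x,b}(w)=q_x(b+w)-q_x(b)-\langle\nabla q_x(b),w\rangle$. A Taylor expansion gives $\nabla D_x(w)=\nabla q_x(w)+O(\|w\|^2)$. Consequently, for $\eta>0$,

$$
D_{x+\eta b}(\eta w)=\eta^2q_{x,b}(w)+O\big(\eta^3(\|b\|+\|w\|)^3\big). \tag{5.2}
$$

This is uniform over unit vectors $x\perp u$, and over $x$ with norm bounded away from $0$ and $1$.

For opposite points, the contributions of the odd part of $h$ cancel. For any unit vector $e$,

$$
(q_{re}+q_{-re})(w)=\begin{cases}(\|w\|^2-\langle e,w\rangle^2)/r&\text{if }r>1,\\ \|w\|^2&\text{if }0<r<1,\end{cases} \tag{5.3}
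$$

and similarly

$$
(q_{e_0,\beta e_0}+q_{-e_0,-\beta e_0})(w)=\begin{cases}\|w\|^2-t^2+\frac12(|t|-\beta)_+^2&\text{if }\beta\ge0,\\ \|w\|^2-\frac12(|t|-|\beta|)_+^2&\text{if }\beta<0.\end{cases} \tag{5.4}
$$

We first construct the three wells. Families of points may contain repetitions.

**Lemma 5.1.** *There exist constants $\tau\in(0,1/6)$, $c>0$ and $A,A'\ge0$, an interval $[\theta_0,\theta_1]$, and finite families $X_\theta\subset\operatorname{span}(e_0,u)$ whose points depend affinely on $\theta\in[\theta_0,\theta_1]$, all independent of $N$, with the following properties. Put $\Phi_\theta=\sum_{x\in X_\theta}D_x$ and $K_\pm=B(\pm4\tau e_0,\tau/2)$.*

*(i) $X_\theta$ contains each of $\pm e_0$ once. Its other points have norms at distance at least $\tau/2$ from $\{0,1\}$, and the sum of their forms $q_x$ is $A\|y\|^2+A'\zeta^2$.*

*(ii) $\Phi_\theta\ge c\vartheta$ outside $K_+\cup K_-$.*

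*(iii) $\nabla^2\Phi_\theta\succeq\frac12I$ on $K_\pm$. The minimum of $\Phi_\theta$ over $K_+\cup K_-$ is at most $-c$ for $\theta=\theta_0$, and at least $c$ for $\theta=\theta_1$.*

*Proof.* Lemma A.3(iii) gives a family $Z$ with $\sum_{x\in Z}q_x=-2t^2+\lambda\|y\|^2+\lambda'\zeta^2$. Consider the following pairs $(x,b)$:

- the pairs $(x,0)$, for $x\in Z$;
- the two pairs $\pm(e_0,\beta e_0)$, taken once with $\beta=0$, twice with $\beta=-\theta$, twice with $\beta=3$, and $m_0$ times with $\beta=6$.

By Lemma A.2 and (5.1), we can fix $m_0\ge2(|\lambda|+|\lambda'|)$ so that $\sum D_x\ge\vartheta$. Let $X_\theta$ consist of the points $x+\tau b$. For $\theta\in[3/4,5/4]$, Part (i) follows from (5.3).

By (5.4), we have $G_\theta:=\sum q_{x,b}=\phi_\theta(t)+A_0\|y\|^2+A_0'\zeta^2$, where $A_0,A_0'\ge1$ and

$$
\phi_\theta(t)=\frac{t^2}2-(|t|-\theta)_+^2+(|t|-3)_+^2+\frac{m_0}2(|t|-6)_+^2 .
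$$

For $3\le|t|\le6$, this reads

$$
\phi_\theta(t)=\tfrac12(|t|-6+2\theta)^2+3(3-\theta)(\theta-1).
$$

The function $\phi_1$ is non-negative, vanishes only at $0$ and $\pm4$, and grows quadratically at $0$ and at infinity. Also, $|\phi_\theta-\phi_1|\le C|\theta-1|t^2$. We can thus fix rational numbers $\theta_0<1<\theta_1$ close to $1$, and $c'>0$, such that $G_\theta(w)\ge c'\|w\|^2$ outside the balls $B(\pm4e_0,1/2)$ for all $\theta\in[\theta_0,\theta_1]$. The minimum of $G_\theta$ over these balls has the sign of $\theta-1$.

It remains to compare $\Phi_\theta(w)$ with $\tau^2G_\theta(w/\tau)$ for small $\tau$. By (5.1), $\Phi_\theta(w)\ge\vartheta(w)-C\tau\|w\|$. This is at least $\vartheta(w)/2$ if $\|w\|\ge C_0\tau$, for a constant $C_0\ge5$. For $\|w\|\le C_0\tau$, (5.2) gives

$$
\Phi_\theta(w)=\tau^2G_\theta(w/\tau)+O(\tau^3).
$$

For $\|w\|\le\tau/2$, the error improves to $O(\tau\|w\|^2)$. Indeed, the terms with $b=0$ have error $O(\|w\|^3)$. For the other terms, $x+\tau b+w$ stays on one side of the unit sphere, so that their Hessians are within $O(\tau)$ of those of the $q_{x,b}$. This proves (ii), and the claim on minima in (iii), for a small rational $\tau$.

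Finally, for $w\in K_+\cup K_-$, we have $\|\pm(1+\tau\beta)e_0+w\|=1+\tau\beta\pm t+O(\tau^2)$, with $|\tau\beta\pm t|\ge\tau/2$. No point meets the unit sphere, and therefore $\nabla^2\Phi_\theta(w)=\nabla^2G_\theta(w/\tau)+O(\tau)\succeq\frac12I$. □

We next encode PARTITION in a piecewise quadratic function. The difficulty is that, as Theorem 2.1 suggests, this function must be a small perturbation of a multiple of $\|y\|^2$. For $W\ge4$, define

$$
\Gamma(p,y)=(W-1)y^2-(1-1/W)p^2+(y+p)_-^2+(y-p)_-^2,\qquad p,y\in\mathbb R .
$$

If $|y|\le|p|$, then $\Gamma(p,y)=W(y-|p|/W)^2$. If $|y|\ge|p|$, then $\Gamma(p,y)\ge(W-2)y^2$. Consequently,

$$
\Gamma(p,y)\ge(y-|p|/W)^2,\qquad\Gamma(p,|p|/W)=0. \tag{5.5}
$$

Thus $\Gamma$ implements an absolute value. We compose absolute values to iterate the tent map, which is a standard way to create exponentially many oscillations; see, e.g., [15].

**Lemma 5.2.** *Given an instance $n_1,\dots,n_m$, let $N=4m$ and let $W\ge4$ be an integer with $W\le\mathrm{poly}$. One can construct $\gamma\in(0,1]$ and affine functions $P_k(t,y_1,\dots,y_{k-1})$, $k=1,\dots,N+1$, with linear parts of norm one, such that*

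$$
E_0(t,y):=\sum_{k=1}^N\Gamma(P_k,y_k)+P_{N+1}^2
$$

*has a zero with $|t|\le1$ if the instance is solvable, and is everywhere at least $\gamma$ otherwise. The norm of this zero, the $|P_k(0)|$ and $1/\gamma$ are at most $2^{\mathrm{poly}}$.*

*Proof.* Put $p_1=t$, $p_{k+1}=2|p_k|-1$, and

$$
\beta_k=\tfrac12\big(|2^mp_k+1|-|2^mp_k-1|\big)\in[-1,1],\qquad F(t)=\Big|\sum_{k=1}^mn_k\beta_k\Big|+\sum_{k=1}^mn_k(1-|\beta_k|).
$$

If $\epsilon_k$ are signs with $\epsilon_k\beta_k=|\beta_k|$, then $F(t)\ge|\sum_k\epsilon_kn_k|$. Hence $F\ge1$ on $\mathbb R$ for an unsolvable instance. Conversely, given a solution $(\epsilon_k)$, set $p_{m+1}=0$ and $p_k=\epsilon_k(1+p_{k+1})/2$. Then $2^{-m}\le\epsilon_kp_k<1$, so that $\beta_k=\epsilon_k$ and $F(p_1)=0$.

Evaluating $F$ takes $N$ absolute values. We can therefore write $Y_k=|\ell_k(t,Y_1,\dots,Y_{k-1})|$ for $k\le N$, and $F=\ell_{N+1}(t,Y)$, where the $\ell_k$ are non-constant affine functions with half-integer coefficients. Define recursively

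$$
P_k(t,y)=\nu_k^{-1}\ell_k(t,W\nu_1y_1,\dots,W\nu_{k-1}y_{k-1}),
$$

where $\nu_k>0$ normalizes the linear part. By induction, $1/2\le\nu_k\le2^{\mathrm{poly}}$. For fixed $t$, the equations $y_k=|P_k(t,y)|/W$ have the solution $y_k^\circ=Y_k/(W\nu_k)$, and $P_{N+1}(t,y^\circ)=F(t)/\nu_{N+1}$. By (5.5), this settles the solvable case.

For any $(t,y)$, let $\delta_k$ be the norm of the first $k$ coordinates of $y-y^\circ$. By (5.5), $\delta_k\le2\delta_{k-1}+\sqrt{E_0}$, so that $\delta_N\le(2^N-1)\sqrt{E_0}$. It follows that

$$
F(t)/\nu_{N+1}\le|P_{N+1}(t,y)|+\delta_N\le2^N\sqrt{E_0}.
$$

We may thus take $\gamma=(2^N\nu_{N+1})^{-2}$. □

*Proof of Theorem 5.1.* Let $\tau$ be as in Lemma 5.1. Apply Lemma 5.2 with $W=C_2N^3$, where $C_2$ is a large integer constant.

*Step 1: realizing $E_0$ at second order.* We build a family of pairs $(x,b)$ in three groups.

For each $k\le N$ and each sign, write $y_k\pm P_k=\sqrt2\langle x,w+b\rangle$, where $x$ is a unit vector orthogonal to $u$ and $b$ is a multiple of $x$. The first group contains four copies of each of these pairs. Up to an affine function, the sum of the corresponding $q_{x,b}$ is $E_0-W\|y\|^2-Q$. Here $Q$ is a quadratic form of norm $O(N)$, uniformly in $W$.

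The second group consists of pairs $(x,0)$ given by Lemma A.3. Their forms add up to

$$
Q+\lambda\|y\|^2+\lambda'\zeta^2+\gamma_0(\|w\|^2-t^2),
$$

where $\lambda,\lambda'=O(N^3)$. We choose $\gamma_0\in[1,2A+3]$ so that $m_1:=(W-\lambda-\gamma_0)/(A+1)$ is an integer. The first two groups contain $O(N^3)$ pairs, uniformly in $W$.

The third group consists of $m_1$ copies of $X_\theta$, with $b=x$ for $x=\pm e_0$ and $b=0$ otherwise.

By Lemma 5.1(i) and (5.4), the whole family satisfies, for every $\theta$,

$$
\sum q_{x,b}(w)=E(w)-E(0)-\langle\nabla E(0),w\rangle,\qquad E(w):=E_0(t,y)+\frac{m_1}2(|t|-1)_+^2+W'\zeta^2, \tag{5.6}
$$

where $W'>0$ if $C_2$ is large. Thus $E\ge0$ has a zero in the solvable case, and $E\ge\gamma$ otherwise. Let $n_0$ be the number of pairs. Let $S=2^{\mathrm{poly}}$ be an upper bound for $n_0$, for $\sum\|b\|$, for $\|\nabla E(0)\|$, and for the norm of that zero.

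*Step 2: tuning the wells.* Let $\eta=2^{-\mathrm{poly}}$ be at most a small constant multiple of $\gamma/S^4$, and put

$$
\Lambda_\theta(w)=\sum D_{x+\eta b}(w)+\eta\langle\nabla E(0),w\rangle+\eta^2E(0).
$$

If $C_2$ is large, the third group dominates the first two. More precisely, Lemma 5.1(ii) and (5.1) give

$$
\Lambda_\theta(w)\ge\vartheta(w)-C\eta S\|w\|\qquad\text{for }w\notin K_+\cup K_- . \tag{5.7}
$$

In the same way, Lemma 5.1(iii) shows that $U(\theta):=\min_{K_+\cup K_-}\Lambda_\theta$ satisfies $U(\theta_0)\le-1$ and $U(\theta_1)\ge1$.

The function $\Lambda_\theta$ is strongly convex on each of $K_\pm$, with modulus at least one. Indeed, the gradient of the first two groups is $O(N^3)$-Lipschitz, and displacing the points $\pm e_0$ of the third group changes its Hessian on $K_\pm$ by $O(m_1\eta)$. Moreover $\nabla\Lambda_\theta$ is $O(n_0)$-Lipschitz. Projected gradient descent therefore computes $U(\theta)$ to polynomially many digits in polynomial time. Since $U$ is $O(n_0)$-Lipschitz, bisection finds in polynomial time a rational $\theta$ such that

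$$
0.4\,\gamma\eta^2\le U(\theta)\le0.6\,\gamma\eta^2 . \tag{5.8}
$$

We fix this $\theta$.

*Step 3: removing the linear term.* Up to an additive constant, $\Lambda_\theta(w)=\sum h(x+\eta b+w)+\langle g_0,w\rangle$, where $\|g_0\|\le2n_0+1$. We produce the linear term with remote observations.

Take an even integer $j=O(n_0)$ with $\|g_0\|/j\le\min(\alpha,1-\alpha)/2$, and let $p=g_0/j-v$. Let $p'\in\operatorname{span}(e_0,u)$ be a unit vector orthogonal to $p$. The unit vectors $e^\pm=p\pm(1-\|p\|^2)^{1/2}p'$ satisfy

$$
\tfrac j2(e^++v)+\tfrac j2(e^-+v)=g_0 .
$$

The function $\|z\|+\langle v,z\rangle-h(z)$ takes values in $[0,1]$, and equals $(1+s)/2$ for $\|z\|\ge1$. For a unit vector $e$ and $L\ge2$, it therefore changes by at most $2\|w\|/L$ between $Le$ and $Le+w$; to see this, treat $\|w\|\le L/2$ and $\|w\|>L/2$ separately. Since $0\le\|Le+w\|-L-\langle e,w\rangle\le\|w\|^2/(2L)$, we get

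$$
-\frac{2\|w\|}L\le h(Le+w)-h(Le)-\langle e+v,w\rangle\le\frac{2\|w\|+\|w\|^2}L. \tag{5.9}
$$

Our sample consists of the points $x+\eta b$ and of $j/2$ copies of each of $\eta^{-3}e^\pm$. Let $\Lambda(w)$ be $nM(-w)$, shifted by the constant that makes $\Lambda(0)=\Lambda_\theta(0)$.

*Step 4: conclusion.* By (5.9), the bound (5.7) also holds for $\Lambda$, with a larger constant $C\ge1$, and $\Lambda=\Lambda_\theta+O(\eta^3S)$ on the unit ball. Let $K_0=B(0,4C\eta S)$, which is contained in $B(0,\tau)$. By (5.2) and (5.6)–(5.8), the following hold.

- On $K_0$, we have $|\Lambda(w)-\eta^2E(w/\eta)|=O(\eta^3S^4)\le0.1\,\gamma\eta^2$. Hence $\min_{K_0}\Lambda\le0.1\,\gamma\eta^2$ if the instance is solvable, and $\min_{K_0}\Lambda\ge0.9\,\gamma\eta^2$ otherwise.
- The minimum of $\Lambda$ over $K_+\cup K_-$ lies between $0.3\,\gamma\eta^2$ and $0.7\,\gamma\eta^2$.
- Everywhere else, $\Lambda\ge\vartheta/2\ge\eta^2$.

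Given $\theta$, the sample is obtained by polynomially many arithmetic operations and square roots. All intermediate quantities are at most $2^{\mathrm{poly}}$, and all divisors and radicands are at least $2^{-\mathrm{poly}}$. The sample can thus be approximated in polynomial time by a rational one, with error at most $\gamma\eta^2/(40n)$ per point. As $h$ is $2$-Lipschitz, this changes $nM$ by at most $0.05\,\gamma\eta^2$.

For the rational sample, consider any $\mu$ with $nM(\mu)\le n\min M+0.05\,\gamma\eta^2$. It satisfies $\|\mu\|\le\tau$ if the instance is solvable, and $\|\mu\|\ge3.5\,\tau$ otherwise. A point within distance $\tau$ of an M-quantile therefore decides the instance, which proves (i). Since $n\min M\le nM(0)\le2^{\mathrm{poly}}$, so does a point with relative error $2^{-\mathrm{poly}}$, which proves (ii). □

## 6. Final comments

The Huber and pseudo-Huber losses are both quadratic near zero and asymptotically linear. By Corollary 6.1 of [8], their M-quantiles have the same asymptotic breakdown point. Our results separate them computationally. For the pseudo-Huber loss, each fixed order admits global minimization with a number of operations polynomial in the number of digits. For the Huber loss and a rational order $\alpha>0$, such an algorithm would decide PARTITION in polynomially many operations. The restriction to positive orders is necessary, since the objective is convex for $\alpha=0$.

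Some limitations should be kept in mind. The exponent in Theorem 3.1 and the constants in Theorem 4.1 are very large, so these theorems establish tractability rather than provide practical procedures. They control the value of the objective and not the distance to an M-quantile. Theorem 5.1(i) shows that the latter cannot be controlled for all losses in polynomial time, unless P = NP. The lower bound is a worst-case result, which uses unbounded dimension and nearly tied minima, and it says nothing about typical samples from a fixed distribution. Finally, we have not classified the high-precision complexity of non-analytic losses other than the Huber loss.

## Appendix A: Auxiliary results

The first result is the "frequent directions" sketch of [10]. We include its short proof.

**Lemma A.1.** *Given $\xi_1,\dots,\xi_m\in H$ and an integer $k\ge2$, one can compute in $O_k(m)$ operations a subspace $V$ of their span, with $\dim V\le k-1$, such that*

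$$
\sum_j\langle\xi_j,w\rangle^2\le\frac{\|w\|^2}k\sum_j\|\xi_j\|^2\qquad\text{for all }w\perp V.
$$

*Proof.* Let $S_0=0$. Given a positive operator $S_{j-1}$ of rank less than $k$, let $\lambda_j\ge0$ be the $k$th largest eigenvalue of $S_{j-1}+\xi_j\otimes\xi_j$, with $\lambda_j=0$ if the rank is less than $k$. Obtain $S_j$ by subtracting $\lambda_j$ from each non-zero eigenvalue. Then $S_j$ is positive and has rank less than $k$. Taking traces gives $k\sum_j\lambda_j\le\sum_j\|\xi_j\|^2$. Moreover $\sum_j\xi_j\otimes\xi_j\preceq S_m+(\sum_j\lambda_j)I$. Let $V$ be the range of $S_m$. □

The other two results concern the Huber loss and use the notation of Section 5.

**Lemma A.2.** *We have $D_{e_0}+D_{-e_0}\ge(1-\alpha)\vartheta/12$.*

*Proof.* By symmetry, assume that $t\ge0$. Put $r_\pm=\|w\pm e_0\|$, $p=r_++r_--2\ge0$ and $b=(1-r_-)_+$. Since $\nabla h(\pm e_0)=\pm e_0+v/2$, we have, with $\varphi(0)=0$,

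$$
(D_{e_0}+D_{-e_0})(w)=p+\frac{b^2}2+\langle v,w\rangle\{\varphi(r_+)+\varphi(r_-)-1\}.
$$

Note that $|\langle v,w\rangle|\le\alpha\min(r_+,r_-)$. If $r_-\ge1$, the expression in braces is $\sum_\pm(r_\pm-1)/(2r_\pm)$. If $r_-<1$, it is $\{p(1-b)-b^2\}/(2r_+)$. In both cases, the last term has absolute value at most $\alpha(p+b^2)/2$. The sum is therefore at least $(1-\alpha)(p+b^2)/2$.

Since $r_-\ge1-t$, we have

$$
\|w\|^2-t^2=(r_+-1-t)(r_++1+t)\le2(1+\|w\|)p .
$$

Also, $t\le r_+-1\le p+b$ and $p\le2\|w\|$. Hence $\|w\|^2\le6(1+\|w\|)(p+b^2)$, which proves the claim. □

**Lemma A.3.** *Let $\alpha\in(0,1)$. Each of the following forms equals $\sum_{x\in Z}q_x$ for an explicit family $Z$ of points with norms in $[2,4]$.*

*(i) The form $\gamma(\|w\|^2-\langle e,w\rangle^2)$, for any unit vector $e$ and any $\gamma\ge1$. Here $|Z|=O(\gamma)$.*

*(ii) The form $Q+\lambda\|y\|^2+\lambda'\zeta^2$, for any quadratic form $Q$ of operator norm at most $K$, with $K\ge1$, and for suitable $\lambda,\lambda'$. Here $|Z|$, $|\lambda|$ and $|\lambda'|$ are $O(d^2K)$.*

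*(iii) The form $-2t^2+\lambda\|y\|^2+\lambda'\zeta^2$, for suitable $\lambda,\lambda'$. Here $Z\subset\operatorname{span}(e_0,u)$, and $Z,\lambda,\lambda'$ do not depend on $N$.*

*Proof.* (i) Choose an integer $j\in[2\gamma,2\gamma+2]$, take $j$ copies of each of $\pm(j/\gamma)e$, and apply (5.3).

(ii) Let $\sigma=\alpha^2/16$ and $z_\pm=2(\pm\sqrt{1-\sigma}\,e_0+\sqrt\sigma\,u)$. By (2.3),

$$
\nabla^2h(z_\pm)[e_0,e_0]=-\kappa,\qquad\kappa:=\sigma(1-3\sigma)/2>0 .
$$

This is where $\alpha>0$ is essential. The form $q_{z_+}+q_{z_-}$ is invariant under $t\mapsto-t$ and under orthogonal transformations of $y$. It therefore equals $-\kappa t^2$ plus a linear combination of $\|y\|^2$ and $\zeta^2$.

Let $\mathcal E$ consist of the canonical basis vectors $f_i$ and of the vectors $(f_i\pm f_l)/\sqrt2$, $i<l$. Then $|\mathcal E|=d^2$ and $\sum_{e\in\mathcal E}\langle e,w\rangle^2=d\|w\|^2$. From the entries of its matrix, we can write $Q=\sum_{e\in\mathcal E}c_e\langle e,w\rangle^2$ with $|c_e|\le K$. Choose a positive integer $j=O(d^2K)$ such that

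$$
\theta:=\frac{\kappa j+\operatorname{tr}Q}{d^2-d}\ge K+1 .
$$

Then

$$
\sum_{e\in\mathcal E}(\theta-c_e)\big(\|w\|^2-\langle e,w\rangle^2\big)=Q+\kappa j\|w\|^2 .
$$

Realize the left-hand side by Part (i). Adding $j$ copies of each of $z_\pm$ cancels the term $\kappa jt^2$.

(iii) Take $j\ge3/\kappa$ copies of each of $z_\pm$, and add the form $(\kappa j-2)(\|w\|^2-\zeta^2)$ by Part (i). □
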